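\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\stitle}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\eps}{\epsilon}

\title{On the Hierarchy of Approximate Privacy Guarantees\\ for Threshold Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse vector technique tests many low-sensitivity queries against a threshold, and several of its published variants are less private than was claimed. When an algorithm misses its privacy target by a small amount, the usual repair is to add a little more noise. For linear queries this is justified, since the optimal error depends smoothly on the privacy parameters, up to logarithmic factors.

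In this paper we show that general low-sensitivity queries admit no such repair. Fix two privacy guarantees, each given by a set of $(\eps,\delta)$ constraints, with the $\delta$'s of the first bounded away from zero. We prove that either the first guarantee implies the second outright, or they are separated by the largest possible gap. In the latter case some workload of $\mathrm{poly}(n)$ nonlinear sensitivity-one queries, over records of $\mathrm{poly}(n)$ bits, can be answered with constant error under the first guarantee. Under the second, every threshold tester errs by $\Omega(n)$ with constant probability on some database of at most $n$ records. The proof is a reconstruction attack that turns any accurate tester into randomized response with prescribed parameters. For pure differential privacy on domains of polynomial size we prove a smaller jump: any fixed decrease in $\eps$ can raise the error from $O(1)$ to $\tilde\Omega(n^{1/3})$, even if a polynomially small $\delta$ is then allowed.
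\end{abstract}

\section{Introduction}\label{sec:intro}

The Laplace mechanism \cite{DMNS} answers a query of sensitivity $\Delta$ with noise of scale $\Delta/\eps$. A curator who wants one percent more privacy therefore pays about one percent more error.

The \emph{sparse vector technique} (SVT) \cite{DNRRV,DR} behaves in the same way. It compares a stream of arbitrary low-sensitivity queries with a threshold. Its margin of error is proportional to $1/\eps$ and grows with the number of positive answers. Several papers proposed variants without the latter dependence. Chen and Machanavajjhala \cite{CM} grouped them under the name \emph{generalized private threshold testing} (GPTT), and showed that they are not private and allow the data to be reconstructed. Lyu, Su and Li \cite{LSL} compared the published variants, one of which is private only with a larger $\eps$ than stated.

These findings raise a question about repair. Suppose that an algorithm answers a workload accurately, but satisfies a slightly weaker guarantee than the one required. Is there another algorithm that meets the requirement and is nearly as accurate?

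Prior work gives a positive answer in two settings. For linear queries on databases of unrestricted size, with $\eps$ and $\delta$ suitably small, the optimal error is $\gamma_2/\eps$ up to logarithmic factors, where $\gamma_2$ is a norm of the query matrix \cite{NTZ,ENU}. This was recently extended to online and adaptive queries \cite{NTU,NT}. For statistical tasks on independent samples, the privacy parameters can be improved by drawing more samples \cite{KLNRS,BGH}. On the negative side, De \cite{De} gave low-sensitivity queries that need error $\Omega(n)$ under pure privacy but only $O(\sqrt{n\log(1/\delta)})$ under approximate privacy. That result compares guarantees of different kinds. It leaves open whether, say, $(1,\delta)$-privacy can be much more useful than $(0.99,\delta)$-privacy.

In this article we answer the question for the class of queries that SVT and GPTT accept. Our contributions are as follows.
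\begin{itemize}
\item We prove a hierarchy theorem (Theorem~\ref{thm:hier}). Fix two guarantees, the first with $\delta$ bounded away from zero. If the first does not imply the second, then some workload has constant error under the first, while under the second it has error $\Omega(n)$ with constant probability. The workload has $\mathrm{poly}(n)$ queries and its records have $\mathrm{poly}(n)$ bits.
\item The jump in $\eps$ persists when $\delta$ is tiny, with $\mathrm{poly}(n/\delta)$ queries and record length (Corollary~\ref{cor:cliff}). Consequently, on any fixed finite set of privacy budgets, every monotone error curve that stays above a multiple of $\log(1/\delta)$ occurs up to constant factors (Corollary~\ref{cor:curve}).
\item We give an attack that works against every accurate tester for our workload. It recovers who is in a random database almost as well as randomized response would (Theorem~\ref{thm:attack}).
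\item For pure privacy and domains of polynomial size, we show that any fixed decrease in $\eps$ can raise the error from $O(1)$ to $\tilde\Omega(n^{1/3})$ (Theorem~\ref{thm:small}).
\end{itemize}
The workloads are nonlinear and built for the purpose. The results concern what is possible with unlimited computation.

\stitle{Organization:}
Section~\ref{sec:prelim} reviews differential privacy and secret sharing. Section~\ref{sec:ctt} defines the workload and an accurate algorithm for it. Section~\ref{sec:hier} shows that the privacy of this algorithm cannot be improved, using the attack of Section~\ref{sec:recon}. Section~\ref{sec:recon} also treats small domains.

\section{Preliminaries}\label{sec:prelim}

\stitle{Databases:}
A database $D$ is a finite multiset of records from a finite domain. We identify it with its histogram, and call $D$ and $D'$ neighbors if $\|D-D'\|_1=1$. A query has \emph{sensitivity one} if its values on neighbors differ by at most $1$.

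\stitle{Differential Privacy:}
\begin{definition}
An algorithm $\mathcal M$ is $(\eps,\delta)$-private if, for all neighbors $D,D'$ and all events $E$,
\[\Pr[\mathcal M(D)\in E]\le e^{\eps}\Pr[\mathcal M(D')\in E]+\delta .\]
\end{definition}

We use the following standard facts \cite{DR}. Adding $\Lap(1/\eps)$ noise to a sensitivity-one query is $(\eps,0)$-private. Privacy parameters add under sequential composition, and are unchanged by postprocessing and by composition over disjoint parts of the domain. Also, $(\eps+\gamma,\delta)$-privacy implies $(\eps,\delta+\gamma)$-privacy, because $p\le e^{-\gamma}p+\gamma$ for $p\in[0,1]$.

\begin{definition}[Guarantee]
A \emph{guarantee} is a set $G$ of pairs $(\eps,\delta)\in[0,\infty)\times[0,1]$. An algorithm satisfies $G$ if it is $(\eps,\delta)$-private for every pair in $G$. We call $G$ \emph{approximate} if its $\delta$'s have a positive lower bound. We say that $G$ \emph{implies} $G'$ if every algorithm that satisfies $G$ also satisfies $G'$.
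\end{definition}

Every guarantee given by a symmetric trade-off function has this form \cite{DRS}.

\emph{Randomized response} $\RR(a,b)$ \cite{Warner} reports $1$ with probability $b$ if an individual is present, and with probability $a$ otherwise.

\stitle{Threshold Testing:}
A \emph{workload} is a list $q_1,\dots,q_k$ of sensitivity-one queries. We take the threshold to be $0$ and write $+1,-1$ for $\top,\bot$.

\begin{definition}[Tester]
A \emph{tester} is an algorithm that outputs $v\in\{-1,+1\}^k$. The output is \emph{$\alpha$-correct} on $D$ if $v_j$ is the sign of $q_j(D)$ whenever $|q_j(D)|>\alpha$. We call $\alpha$ the \emph{margin}.
\end{definition}

A tester knows the workload in advance and has no limit on its positive answers. Estimates with error $\alpha$ give a tester with margin $\alpha$, so lower bounds for testers also apply to estimates.

\stitle{Secret Sharing:}
We use two schemes. In Shamir's scheme \cite{Shamir}, the secret is the constant term of a polynomial of degree less than $t$ over a finite field, and the shares are its values at nonzero points. Any $t$ shares determine the secret. If the other coefficients are uniformly random, any $t-1$ shares are uniform, whatever the secret.

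The second scheme \cite{BL} works on the circle $\mathbb R/\mathbb Z$. Given $\eta\in(0,1)$, call $A\subseteq[N]$ \emph{large} if $|A|\ge(1-\eta)N$. Valiant \cite{Valiant} showed that majority on $N$ variables has a formula of size $O(N^{5.3})$ made of two-input AND and OR gates. By fixing some inputs of a larger majority, we get such a formula, with $\Lambda=O(N^6)$ leaves, that is true exactly on the large sets. Each leaf $\lambda$ has a label $g(\lambda)\in[N]$.

A \emph{sharing} assigns a point of the circle to each node of the formula. Both children of an OR gate carry the gate's value, and the values of the children of an AND gate add up to the gate's value. The \emph{secret} is the value $z$ at the root, and $u_\lambda$ denotes the value at leaf $\lambda$. Sharings form a compact group under addition, and a \emph{random sharing} is a uniform element of it.

\begin{lemma}\label{lem:share}
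(i) If $A$ is large, there is a set of leaves with labels in $A$ whose values add up to the secret in every sharing.

(ii) If $A$ is not large, there is a set $U$ of leaves with labels outside $A$ such that, for a random sharing and every real $h$, the pair $(z+h,\,u+h\mathbf 1_U)$ has the same distribution as $(z,u)$.
\end{lemma}
\begin{proof}
Evaluate the formula on $A$ and descend from the root. For (i), visit both children of each AND gate and one true child of each OR gate, and take the leaves reached. For (ii), visit both children of each OR gate and one false child of each AND gate, and let $U$ be the leaves reached. Assigning $h$ to the visited nodes and $0$ to the others is a sharing, and adding it preserves the uniform distribution.
\end{proof}

\section{Committee Threshold Testing}\label{sec:ctt}

In this section we describe a workload and an algorithm for it, called Committee Threshold Testing (CTT, Algorithm~\ref{alg:ctt}). Individuals are divided into small groups. Within a group, every subset of bounded size is a committee and shares a key among its members. The keys of one group are nearly identical, and one key from each of most groups determines the query answers approximately. CTT uses randomized response to decide which keys to read.

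Several ingredients come from earlier work. Queries that decay with the distance from special databases appear in \cite{De}. Releasing a stable value after a noisy distance test is the propose-test-release method \cite{DL}. Formula-based sharing was used for its tolerance to noise in \cite{BGG}.

\stitle{Parameters:}
Fix $0\le a<b\le1$, a slack $\gamma\in(0,b]$ and $\delta_0\in(0,1)$. Let $s$ be the least even integer that is at least $C_0\ln(e/\delta_0)$, where $C_0$ is sufficiently large in terms of $\gamma$. There are $n=Ns$ individuals, split into $N\ge1$ groups of size $s$. Put
\[
\eta=\frac{\gamma}{40},\quad \rho=\eta s,\quad t=\Big\lceil \frac{bs}2-9\rho\Big\rceil,\quad m=\frac{(a+b)s}2+5\rho,\quad H=\frac{\eta^2n}8,\quad \nu=e^{-2\eta^2s}.
\]
By the choice of $C_0$ we have $\rho\ge2$, $H\ge8$, $2\nu\le\delta_0$ and $\sqrt s\ge64/\eta^2$. Note that $1\le t\le bs/2-8\rho$.

A \emph{committee} is a subset of a group with at most $m$ members. Let $M\le2^s$ be the number of committees in a group. We use the formula of Section~\ref{sec:prelim} with one variable per group, and set
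\[
\tau=\frac1{4\pi\Lambda H},\qquad \sigma=\frac{\tau}{2n},\qquad \zeta=\frac{\sigma}{2\Lambda M},\qquad k=\Big\lceil\frac{12\,n\Lambda M}{\zeta^2}\Big\rceil .
\]
The \emph{grid} consists of $\lceil1/\tau\rceil$ equally spaced points on the circle. Let $\mathbb F$ be the smallest prime field that has more than $n$ elements and is large enough to encode any array of $\Lambda k$ grid points.

\stitle{Records:}
A \emph{filling} of a group assigns to each of its committees $y$ a polynomial $f_y$ over $\mathbb F$ of degree less than $t$. The \emph{key} of $y$ is $f_y(0)$. The record of individual $i\in[n]$ is $\big(i,(f_y(i))_{y\ni i}\big)$. The domain consists of all tuples of this shape, with arbitrary field elements. Both $k$ and the number of bits in a record are at most $(n/\delta_0)^{C}$, where $C$ depends only on $\gamma$.

\begin{definition}[Population]
A \emph{population} $P$ consists of $k$ sharings, with secrets $z_j$ and leaf values $u_{\lambda,j}$, and a filling of every group, subject to one condition. Each key of group $g$ must encode an array of grid points, indexed by the leaves $\lambda$ with label $g$ and by $j\in[k]$, whose $(\lambda,j)$ entry is within $\tau$ of $u_{\lambda,j}$. We write $\varphi_j(P)=H\cos(2\pi z_j)$.
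\end{definition}

\stitle{Queries:}
Let $D$ be any database, and let $D_g$ consist of its records with identifiers in group $g$. For a filling $F$ of $g$, let $d_g(D,F)$ be the least $\ell_1$ distance from $D_g$ to a set of exactly $s/2$ records of $F$. For a population $P$, let $d(D,P)$ be the sum of these distances over its fillings. Define
\[
r_g(D)=\min_F d_g(D,F),\qquad r(D)=\min_P d(D,P),
\]
and let $F_g(D)$ attain the first minimum, with ties broken by a rule that depends only on $D_g$. The workload is
\[
q_j(D)=\max\Big\{-H,\ \sup_P\big(\varphi_j(P)-d(D,P)\big)\Big\},\qquad j\in[k].
\]
Each $d(\cdot,P)$ and each $d_g(\cdot,F)$ has sensitivity one, and hence so do $q_j$, $r$ and $r_g$. The queries take values in $[-H,H]$.

\begin{algorithm}[t]
\caption{Committee Threshold Testing}\label{alg:ctt}
{\bf Input}: Database $D$\\
{\bf Output}: Estimates $\tilde q_1,\dots,\tilde q_k$ and their signs
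\begin{algorithmic}[1]
\State $\tilde r\gets r(D)+\Lap(2/\gamma)$
\For{each group $g$}
  \State Put each individual $i$ of $g$ in $Y_g$ independently, with probability $b$ if $D$ has a record with identifier $i$, and with probability $a$ otherwise
  \State $\tilde r_g\gets r_g(D)+\Lap(2/\gamma)$
  \If{$\tilde r_g\le2\rho$ and $Y_g$ is a committee}
    \State $K_g\gets$ the key of $Y_g$ in $F_g(D)$
  \Else
    \State $K_g\gets$ none
  \EndIf
\EndFor
\State From the pairs $(Y_g,K_g)$ alone, choose a population $\hat P$ in which $Y_g$ has key $K_g$ for as many groups $g$ as possible
\State \Return $\tilde q_j=\max\{-H,\ \varphi_j(\hat P)-\tilde r\}$ and its sign, for all $j$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Analysis of CTT}

We first show that the key read by CTT rarely depends on which nearby filling is used.

\begin{lemma}\label{lem:stable}
Let $F,F'$ be fillings of group $g$ with $d_g(D,F),d_g(D,F')\le4\rho$. Then some committee has the same key in both. Moreover, if $Y_g$ is drawn as in CTT on input $D$, then with probability at least $1-2\nu$ it is a committee with the same key in both.
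\end{lemma}
\begin{proof}
Let $S$ and $S'$ be the sets of $s/2$ records that attain the two distances. At most $4\rho$ records of $S$ are missing from $D$, and at most $4\rho$ records of $D_g$ lie outside $S'$. So there is a set $I$ of at least $s/2-8\rho$ individuals whose records are the same in $F$ and $F'$ and occur in $D$. A committee with at least $t$ members in $I$ has the same polynomial in both fillings. Such a committee exists, since $t\le\min(|I|,m)$.

We have $\E|Y_g\cap I|\ge bs/2-8\rho$. At most $s/2+4\rho$ identifiers of $g$ occur in $D$, so $\E|Y_g|\le m-\rho$. By Hoeffding's inequality, each of the events $|Y_g\cap I|<t$ and $|Y_g|>m$ has probability at most $e^{-2\rho^2/s}=\nu$.
\end{proof}

\begin{theorem}\label{thm:priv}
If $\RR(a,b)$ is $(\eps,\delta)$-private, then CTT is $(\eps+\gamma,\delta+\delta_0)$-private.
\end{theorem}
\begin{proof}
Let $D,D'$ be neighbors that differ in group $g$. The tuple $T$ of $\tilde r$, all the $\tilde r_{g'}$ and all the $Y_{g'}$ is $(\eps+\gamma,\delta)$-private, because only $\tilde r$, $\tilde r_g$ and at most one randomized response are affected.

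Consider a hybrid that draws $T$ from $D$, but reads its keys from the fillings $F_{g'}(D')$. Its output is the same function of $T$ that CTT applies on $D'$. So for every event $E$,
\[\Pr[\text{hybrid}\in E]\le e^{\eps+\gamma}\Pr[\mathrm{CTT}(D')\in E]+\delta .\]
The hybrid differs from $\mathrm{CTT}(D)$ only if $\tilde r_g\le2\rho$ and $Y_g$ has different keys in $F_g(D)$ and $F_g(D')$. If $r_g(D)>3\rho$, the first condition has probability at most $e^{-\gamma\rho/2}\le\nu$. Otherwise both fillings are within distance $3\rho+2\le4\rho$ of $D$, and the second condition has probability at most $2\nu$ by Lemma~\ref{lem:stable}. In both cases the outputs differ with probability at most $\delta_0$.
\end{proof}

\subsection{Utility of CTT}

\begin{lemma}\label{lem:agree}
Suppose that in each group of a large set, some committee has the same key in populations $P$ and $P'$. Then $|\varphi_j(P)-\varphi_j(P')|\le1$ for all $j$.
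\end{lemma}
\begin{proof}
At each leaf labeled by one of these groups, the values in $P$ and $P'$ are within $2\tau$. By Lemma~\ref{lem:share}(i), the secrets are within $2\Lambda\tau$. Finally, $2\pi H\cdot2\Lambda\tau=1$.
\end{proof}

\begin{lemma}\label{lem:value}
If $d(D,P)\le2H$, then $\big|q_j(D)-\max\{-H,\varphi_j(P)-r(D)\}\big|\le1$ for all $j$.
\end{lemma}
\begin{proof}
Populations at distance more than $2H$ do not affect $q_j(D)$. Let $P'$ be within distance $2H$. Each of $P$ and $P'$ has at most $2H/\rho=\eta N/4$ groups at distance more than $\rho$ from $D$. The remaining groups form a large set, so Lemmas~\ref{lem:stable} and~\ref{lem:agree} give $|\varphi_j(P')-\varphi_j(P)|\le1$. The claim follows because the least value of $d(D,P')$ is $r(D)$.
\end{proof}

\begin{theorem}\label{thm:util}
For every database $D$ and every $\beta\in(0,1)$, with probability at least $1-\beta-e^{-\eta^3n/4}$,
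\[\max_j|\tilde q_j-q_j(D)|\le2+\frac2\gamma\ln\frac1\beta .\]
\end{theorem}
\begin{proof}
Let $Z=\tilde r-r(D)$, so that $|Z|\le(2/\gamma)\ln(1/\beta)$ with probability $1-\beta$. If $r(D)>2H$, then $q_j(D)=-H$ and $-H\le\tilde q_j\le-H+|Z|$, and we are done.

Otherwise let $P$ be a nearest population. All but $\eta N/4$ of its groups are within distance $\rho$ of $D$. In such a group, $\tilde r_g\le2\rho$ except with probability $\nu$. By Lemma~\ref{lem:stable}, $K_g$ is therefore the key of $Y_g$ in $P$ except with probability $3\nu$. These failures are independent, so more than $\eta N/4$ of them occur with probability at most $2^N(3\nu)^{\eta N/4}\le e^{-\eta^3n/4}$.

Outside this event, $P$ matches the released keys in at least $(1-\eta/2)N$ groups, and hence so does $\hat P$. Lemma~\ref{lem:agree} gives $|\varphi_j(\hat P)-\varphi_j(P)|\le1$. By Lemma~\ref{lem:value}, the error is at most $2+|Z|$.
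\end{proof}

\stitle{Remarks:} This bound has the form that was derived for GPTT in \cite{CM}. It depends neither on the number of queries nor on the number of positive answers, and it comes from one Laplace variable that all queries share.

\section{The Privacy of CTT Cannot Be Improved}\label{sec:hier}

CTT is almost as private as $\RR(a,b)$. We now show that no tester for the same workload is noticeably more private, even if its margin is linear in $n$. The following lemma comes from the attack, and we prove it in Section~\ref{sec:recon}.

\begin{lemma}\label{lem:leak}
Suppose that $\kappa=(b-\gamma)-e^{\eps'}(a+\gamma)$ is positive. If a tester for the workload of Section~\ref{sec:ctt} is $(\eps',\delta')$-private, and is $(H/4)$-correct with probability at least $p$ on every database of at most $n$ records, then
\[\kappa p\le\delta'+3e^{\eps'}/n .\]
\end{lemma}

\begin{theorem}[Hierarchy]\label{thm:hier}
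Let $G$ be an approximate guarantee that does not imply the guarantee $G'$. There are constants $C,c>0$ such that, for every $n\ge C$, some workload of at most $n^C$ queries over records of at most $n^C$ bits has the following properties.
\begin{enumerate}
\item[(a)] An algorithm satisfying $G$ answers all the queries within $C\ln(e/\beta)$, with probability at least $1-\beta-e^{-cn}$, for every database and every $\beta\in(0,1)$.
\item[(b)] Every tester satisfying $G'$ fails to be $cn$-correct with probability at least $c$ on some database of at most $n$ records.
\end{enumerate}
\end{theorem}

The idea is that a failed implication is witnessed by a single event. The two probabilities of that event tell us which randomized response to use.

\begin{proof}
Some algorithm satisfies $G$ and violates a pair $(\eps',\delta')\in G'$. So some event has probabilities $a_0$ and $b_0$ on two neighbors, with $b_0-e^{\eps'}a_0>\delta'$. By postprocessing, $\RR(a_0,b_0)$ satisfies $G$.

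Let $(a,b)=(1-\omega)(a_0,b_0)$, where $\omega>0$ is so small that $b-e^{\eps'}a>\delta'$. Then $\RR(a,b)$ runs $\RR(a_0,b_0)$ with probability $1-\omega$ and otherwise reports $0$. It is therefore $(\eps,(1-\omega)\delta)$-private for every $(\eps,\delta)\in G$.

Let $\delta_G>0$ be a lower bound on the $\delta$'s in $G$. Choose $\gamma\le\min(b,\omega\delta_G/2)$ so small that $\kappa>\delta'$. Take the workload of Section~\ref{sec:ctt} with $\delta_0=\gamma$, after rounding $n$ down to a multiple of $s$.

By Theorem~\ref{thm:priv}, CTT is $(\eps+\gamma,(1-\omega)\delta+\gamma)$-private for every $(\eps,\delta)\in G$. It is thus $(\eps,(1-\omega)\delta+2\gamma)$-private, and so it satisfies $G$. Theorem~\ref{thm:util} gives (a). By Lemma~\ref{lem:leak}, a tester satisfying $G'$ has $p\le\delta'/\kappa+O(1/n)$. Since $\delta'/\kappa<1$, this gives (b).
\end{proof}

For example, for any fixed $\eps\ge0$ and $0<\delta<1$, the theorem separates $(\eps,\delta)$-privacy from $(100\eps,0.99\delta)$-privacy. The gap cannot exceed order $n$, since the answers on the empty database have error at most $n$.

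When only $\eps$ decreases, $\delta$ may shrink with $n$, and the more private tester almost always fails.

\begin{corollary}\label{cor:cliff}
Fix $0\le\eps'<\eps$. There are constants $C,c>0$ such that, for all $\delta\in(0,1)$ and $n\ge C\ln(e/\delta)$, some workload with values in $[-n,n]$, and with size and record length at most $(n/\delta)^C$, has the following properties. An $(\eps,\delta)$-private algorithm has the accuracy of Theorem~\ref{thm:hier}(a). Every $(\eps',c)$-private tester fails to be $cn$-correct with probability at least $0.99$ on some database of at most $n$ records.
\end{corollary}
\begin{proof}
Let $\bar\eps=(\eps+\eps')/2$, $a=1/(1+e^{\bar\eps})$ and $b=1-a$. Then $\RR(a,b)$ is $(\bar\eps,0)$-private and $b>e^{\eps'}a$. Choose $\gamma\le\min(b,\eps-\bar\eps)$ with $\kappa>0$, set $\delta_0=\delta$, and round $n$ down to a multiple of $s$. Apply Theorems~\ref{thm:priv} and~\ref{thm:util} and Lemma~\ref{lem:leak}.
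\end{proof}

\begin{corollary}\label{cor:curve}
Fix $\eps_1>\dots>\eps_\ell>0$. There are constants $C,c>0$ such that, for all $\delta\in(0,c]$ and all integers $C\ln(e/\delta)\le h_1\le\dots\le h_\ell$, some workload has the following property for every $i$. The least margin at which an $(\eps_i,\delta)$-private tester is correct with probability $2/3$ on all databases lies between $ch_i$ and $h_i$.
\end{corollary}
\begin{proof}
Put $\eps_0=\eps_1+1$. Let $W_i$ be the workload of Corollary~\ref{cor:cliff} for $\eps=\eps_{i-1}$, $\eps'=\eps_i$ and $n=h_i$. Place these workloads on disjoint domains and take their union. At budget $\eps_i$, the lower bound comes from $W_i$. For the upper bound, all answers to $W_1,\dots,W_i$ are $h_i$-correct, and we run CTT separately on each of the other workloads. Each run is $(\eps_i,\delta)$-private, and for large $C$ has error at most $h_1$ except with probability $1/(3\ell)$.
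\end{proof}

\subsection{Intuition}

Randomized response already gives a weak hierarchy: with slightly more privacy, slightly fewer guesses about who is present are right. The workload amplifies this small loss. If a guessed committee contains slightly too few individuals who are present, then the database holds no information at all about its key.

A tester could try to read many keys and combine them without showing which ones it read. But the keys of a group are only nearly identical, and their small differences act as watermarks that survive even very large errors in the answers. The outer sharing forces an accurate tester to use keys from almost every group. Its output therefore names a well-guessed committee in almost every group. Adding noise to the answers of CTT does not help until the noise destroys the answers.

\section{Reconstructing the Data Using Any Accurate Tester}\label{sec:recon}

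We now make this argument precise. The attacker knows a population and wants to learn which of its members are in the database.

The population is generated as follows. Draw $k$ independent random sharings. For each leaf $\lambda$, each committee $y$ of group $g(\lambda)$ and each $j$, draw an independent standard Gaussian $w_{\lambda,y,j}$, and put
\[\xi_{\lambda,y,j}=u_{\lambda,j}+\sigma w_{\lambda,y,j}\pmod1 .\]
The key of $y$ encodes these values rounded to the grid, and the other coefficients of $f_y$ are uniformly random. If every $|w_{\lambda,y,j}|$ is at most $n$, then noise and rounding each contribute at most $\tau/2$, and the result $P$ is a population.

Independently, let $X$ be a uniformly random subset of $[n]$. The database $D$ consists of the records of the individuals in $X$. The tester is run on $D$, and its output is passed to Algorithm~\ref{alg:attack}.

The scores in the attack are correlations of the kind used in fingerprinting lower bounds \cite{BS,BUV,DSSUV}, which have also been applied to nearly identical records \cite{PTU}. Here the traced objects are committees, and we need to trace one in almost every group.

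\begin{algorithm}[t]
\caption{Attack Algorithm}\label{alg:attack}
{\bf Input}: Answers $v\in\{-1,+1\}^k$, secrets $z_j$, watermarks $w_{\lambda,y,j}$\\
{\bf Output}: A set $\hat X\subseteq[n]$
\begin{algorithmic}[1]
\For{each leaf $\lambda$ and each committee $y$ of group $g(\lambda)$}
  \State $S_{\lambda,y}\gets\frac1k\sum_j v_j\sin(2\pi z_j)\,w_{\lambda,y,j}$
  \State Flag $y$ if $|S_{\lambda,y}|\ge\zeta$
\EndFor
\State $A\gets$ the set of groups that contain a flagged committee
\If{$A$ is large}
  \State \Return the union of one flagged committee from each group in $A$
\Else
  \State \Return $\emptyset$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sound}
Except with probability $\Lambda M/(k\zeta^2)$, every flagged committee has at least $t$ members in $X$.
\end{lemma}
\begin{proof}
Condition on $X$, and let $y$ have fewer than $t$ members in $X$. The values of $f_y$ that occur in $D$ are uniform whatever the key. So $(v,z)$ is independent of the watermarks of $y$, and $\E S_{\lambda,y}^2\le1/k$. Apply Chebyshev's inequality and a union bound.
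\end{proof}

Let $R=\frac1k\sum_jv_j\cos(2\pi z_j)$ measure the agreement between the answers and the secrets.

\begin{lemma}\label{lem:complete}
The probability that $R\ge1/4$ and $A$ is not large is at most $(\Lambda M+1)/(k\zeta^2)$.
\end{lemma}
\begin{proof}
Let $\xi_j$ denote all the values $\xi_{\lambda,y,j}$ with index $j$. Let $\mathcal F$ be generated by $\xi_1,\dots,\xi_k$, the set $X$, the nonconstant coefficients of the polynomials, and the tester's coins. Then $\mathcal F$ determines $v$. Given $\mathcal F$, the secrets and watermarks of different indices are independent, and the law of those with index $j$ depends only on $\xi_j$.

Write $\bar S_{\lambda,y}$ and $\bar R$ for the conditional expectations given $\mathcal F$. By conditional independence, $\E(S_{\lambda,y}-\bar S_{\lambda,y})^2\le1/k$ and $\E(R-\bar R)^2\le1/k$. So, except with the probability in the statement, all these differences are at most $\zeta$ in absolute value.

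Next fix a set of groups that is not large, and let $U$ be given by Lemma~\ref{lem:share}(ii). Fix $j$, and let $W$ be the sum of $w_{\lambda,y,j}$ over $\lambda\in U$ and all committees $y$ of $g(\lambda)$. For a bounded measurable function $\Gamma$, consider
\[
\psi(h)=\E\Big[\Gamma(\xi_j)\,\sin\big(2\pi(z_j+h)\big)\,\exp\Big(\frac{hW}{\sigma}-\frac{h^2|U|M}{2\sigma^2}\Big)\Big].
\]
The exponential is the likelihood ratio for shifting each Gaussian in $W$ by $h/\sigma$. This shift has the same effect on $\xi_j$ as adding $h$ to every leaf in $U$. By Lemma~\ref{lem:share}(ii), $\psi(h)=\psi(0)$ for all $h$. Differentiating at $0$, and using that $\Gamma$ is arbitrary, we get
\[\E[\sin(2\pi z_j)\,W\mid\xi_j]=-2\pi\sigma\,\E[\cos(2\pi z_j)\mid\xi_j].\]
Multiplying by $v_j$ and averaging over $j$ gives
\begin{equation}\label{eq:stein}
\sum_{\lambda\in U}\sum_y\bar S_{\lambda,y}=-2\pi\sigma\bar R .
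\end{equation}
Almost surely this holds for all the finitely many sets of groups that are not large.

Suppose now that $R\ge1/4$ and $A$ is not large, and take the set $U$ that belongs to $A$. No leaf of $U$ has its label in $A$. So every term in \eqref{eq:stein} has $|S_{\lambda,y}|<\zeta$, and thus $|\bar S_{\lambda,y}|\le2\zeta$. The left side is then at most $2\zeta\Lambda M=\sigma$ in absolute value. The right side is at least $2\pi\sigma(1/4-\zeta)>\sigma$ in absolute value, a contradiction.
\end{proof}

\begin{theorem}\label{thm:attack}
For every tester, private or not, the following hold in this experiment with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] If the tester's output is $(H/4)$-correct on $D$, then $\hat X\ne\emptyset$.
\item[(b)] If $\hat X\ne\emptyset$, then $|\hat X\cap X|\ge(b-\gamma)n/2$ and $|\hat X\setminus X|\le(a+\gamma)n/2$.
\end{enumerate}
\end{theorem}
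\begin{proof}
We exclude four events. Each has probability at most $1/(4n)$, since $n\ge C_0$ and $C_0$ is large.
\begin{enumerate}
\item Some watermark exceeds $n$ in absolute value. There are $\Lambda Mk=2^{O(n)}$ watermarks, and each does so with probability at most $2e^{-n^2/2}$.
\item The sum $\sum_g\big||X\cap g|-s/2\big|$ exceeds $H/8$. Its mean is at most $N\sqrt s/2\le H/16$, so McDiarmid's inequality bounds the probability by $e^{-\eta^4n/8192}$.
\item The average of $\chi(z_j)$ is below $1/4$, where $\chi(z)=|\cos2\pi z|$ if $|\cos2\pi z|>1/2$, and $\chi(z)=-|\cos2\pi z|$ otherwise. The mean of $\chi$ is $2(\sqrt3-1)/\pi>0.46$, so Chebyshev's inequality bounds the probability by $25/k$.
\item One of the exceptional events of Lemmas~\ref{lem:sound} and~\ref{lem:complete} occurs. This has probability at most $3\Lambda M/(k\zeta^2)$.
\end{enumerate}
Outside the first two events, $P$ is a population with $d(D,P)\le H/8$. By Lemma~\ref{lem:value},
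\[|q_j(D)-H\cos2\pi z_j|\le H/8+1\le H/4 .\]
An $(H/4)$-correct output therefore has $v_j\cos2\pi z_j\ge\chi(z_j)$ for every $j$. Hence $R\ge1/4$ and $A$ is large. Flagged committees have at least $t\ge1$ members, which proves (a).

Each flagged committee has at least $t$ members in $X$ and at most $m-t$ members outside it. If $\hat X\neq\emptyset$, then $A$ is large, and
\[|\hat X\cap X|\ge(1-\eta)Nt\ge(b/2-10\eta)n,\qquad|\hat X\setminus X|\le N(m-t)\le(a/2+14\eta)n .\]
Since $\eta=\gamma/40$, this proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
Let $\Psi=\frac2n\big(|\hat X\cap X|-e^{\eps'}|\hat X\setminus X|\big)$. Fix all the randomness used to generate $P$, and fix $X\setminus\{i\}$. The two possible databases are neighbors, and the attack is a postprocessing of the tester. Hence
\[\E\Psi=\frac1n\sum_i\Big(\Pr[i\in\hat X\mid i\in X]-e^{\eps'}\Pr[i\in\hat X\mid i\notin X]\Big)\le\delta' .\]
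On the event of Theorem~\ref{thm:attack} we have $\Psi\ge0$, and $\Psi\ge\kappa$ if the output is correct. Always $\Psi\ge-2e^{\eps'}$. So $\E\Psi\ge\kappa(p-1/n)-2e^{\eps'}/n\ge\kappa p-3e^{\eps'}/n$.
\end{proof}

\stitle{Reconstruction on Small Domains:}
The construction above uses long records and needs $\delta>0$. A linear gap is impossible for polynomially many queries on a domain of polynomial size, where approximate privacy with any fixed $\eps>0$ permits error $\tilde O(\sqrt n)$ \cite{DRV}. We next show that a polynomial jump in $\eps$ still occurs there, and that the accurate algorithm can satisfy pure privacy. The algorithm runs the exponential mechanism \cite{MT} on disjoint blocks, and the attack follows Dinur and Nissim \cite{DN}.

\begin{theorem}\label{thm:small}
Fix $0\le\eps'<\eps$. There are constants $C,c>0$ such that, for every $n\ge C$, some workload of at most $Cn$ queries on a domain of size at most $n^C$ has the following properties.
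\begin{enumerate}
\item[(a)] An $(\eps,0)$-private algorithm answers all the queries within $C\ln(e/\beta)$, with probability at least $1-\beta-1/n$, for every database and every $\beta\in(0,1)$.
\item[(b)] Every $(\eps',n^{-C})$-private tester fails to be $c(n/\log^2n)^{1/3}$-correct with probability at least $1/2$ on some database of at most $n$ records.
\end{enumerate}
\end{theorem}
\begin{proof}
The notation in this proof is independent of Section~\ref{sec:ctt}. Put $\bar\eps=(\eps+\eps')/2$ and
\[
L=\Big\lceil\frac{\ln(20n)}{\bar\eps-\eps'}\Big\rceil,\quad B=\Big\lfloor\frac nL\Big\rfloor,\quad K=\Big\lfloor\frac{e^{\bar\eps L}}n\Big\rfloor,\quad k=\lceil10^7B\ln K\rceil .
\]
Then $10e^{\eps'L}\le K\le n^{O(1)}$ and $k=O(n)$. Let $\ell=\ln(2kn)$, $H=(B/16\ell)^{1/3}$ and $\mu=H/\sqrt B$, so that $1/\mu=4\sqrt{\ell H}$. For large $n$ we have $H\ge\ell>2$ and $\mu\le1/2$.

\emph{The workload.} The domain is $[B]\times[K]$, viewed as $B$ blocks of $K$ cells. Given sign tables $s_1,\dots,s_k$ on the domain and $u\in[K]^B$, let $T_j(u)=\sum_gs_j(g,u_g)$. We choose the tables so that, whenever $u$ and $u'$ differ in at least $B/2$ blocks, some $j$ has
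\begin{equation}\label{eq:sep}
T_j(u)\ge\sqrt B\qquad\text{and}\qquad T_j(u')\le-\sqrt B .
\end{equation}
To see that this is possible, take random tables. The sum over the blocks where $u$ and $u'$ agree is at most $\sqrt B$ in absolute value with probability at least $1/2$. The two remaining sums are independent of it and of each other. By the central limit theorem, each reaches $2\sqrt B$ in the desired direction with probability at least $0.002$. So \eqref{eq:sep} has probability at least $10^{-6}$ for each $j$, and a union bound over $K^{2B}$ pairs applies.

For a histogram $x$, let $p_g$ be the distribution on $[K]$ with $p_g(i)\propto\exp(\bar\eps x_{g,i})$. Define
\[S_j(x)=\sum_{g,i}s_j(g,i)p_g(i),\qquad V(x)=\sum_g\big(1-\max_ip_g(i)\big).\]
Let $q_j(x)$ be $\mu S_j(x)$ clipped to the interval $[-h,h]$, where $h=\max\{0,H-V(x)\}$. Clipping is $1$-Lipschitz in the pair $(\mu S_j,h)$ for the maximum norm, and both entries have sensitivity one. So $q_j$ has sensitivity one.

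\emph{Proof of (a).} Dra $\tilde u_g\sim p_g$ independently. This is $(\bar\eps,0)$-private, since adding a record multiplies the weights and the normalizer of one block by factors in $[1,e^{\bar\eps}]$. Release also $\tilde V=V+Z$ with $Z\sim\Lap(1/(\eps-\bar\eps))$. Evaluate $q_j$ with $T_j(\tilde u)$ and $\tilde V$ in place of $S_j$ and $V$.

If $V\ge H$, the error is at most $|Z|$. Otherwise $T_j(\tilde u)$ has mean $S_j$ and variance at most $4V\le4H$. Since $1/\mu\le4H$, Bernstein's inequality gives
\[\Pr\big[|T_j(\tilde u)-S_j|\ge1/\mu\big]\le2\exp\Big(-\frac{16\ell H}{8H+16H/3}\Big)\le\frac1{kn} .\]
So the error is at most $1+|Z|$ except with probability $1/n$.

\emph{Proof of (b).} For $u\in[K]^B$, let $x(u)$ contain $L$ copies of each cell $(g,u_g)$. Then $V\le BKe^{-\bar\eps L}\le1$ and $|S_j-T_j(u)|\le2$. Thus \eqref{eq:sep} gives $q_j(x(u))\ge H-1$ and $q_j(x(u'))\le1-H$.

Let the attacker output any $\hat u$ such that the answers are $(H/2)$-correct on $x(\hat u)$, or a fixed vector if there is none. If the answers are $(H/2)$-correct on $x(u)$, then $\hat u$ agrees with $u$ in more than half of the blocks. Suppose that this happens with probability at least $1/2$ for every $u$. For uniformly random $u$, some block $g$ then has $\Pr[\hat u_g=u_g]\ge1/4$.

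Deleting the $L$ records of block $g$ makes the output independent of $u_g$. Applying the definition of privacy $L$ times gives
\[\Pr[\hat u_g=u_g]\le e^{\eps'L}\big(1/K+Ln^{-C}\big)\le1/5\]
for large $C$, a contradiction. Finally, $H=\Theta\big((n/\log^2n)^{1/3}\big)$.
\end{proof}

\stitle{Discussion:}
For linear queries, one number attached to the workload predicts the optimal error across small privacy budgets. Corollary~\ref{cor:curve} shows that no formula of the form $\gamma_2/\eps$ can do so for general low-sensitivity queries. Theorem~\ref{thm:hier} also shows that there is no general way to trade $\eps$ for $\delta$, or the reverse, beyond what the definitions already imply. An analysis that understates the privacy loss by one percent may therefore claim an accuracy that no algorithm can approach.

\section{Conclusion}

We asked whether an accurate threshold tester can always be made slightly more private at a modest cost in accuracy. For approximate guarantees the answer is no, unless the required guarantee was already implied. On workloads of polynomial size with records of polynomial length, the error can jump from a constant to $\Omega(n)$. For pure privacy on domains of polynomial size we proved a jump to $\tilde\Omega(n^{1/3})$ when $\eps$ decreases. We do not know whether that jump can reach $\tilde\Omega(\sqrt n)$, or whether the full hierarchy holds with a polynomial gap on such domains.

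\end{document}
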